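# Gram Filtering: Robust ICA from $\tilde O(d^2)$ Samples with Applications in Learning Parallelepipeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a constant fraction of outliers increases the sample size of polynomial-time independent component analysis by at most logarithmic factors. The data are drawn independently from any distribution within total variation distance $\varepsilon$ of a $d$-dimensional ICA model with sub-exponential sources whose fourth cumulants are bounded away from zero. From $O(d^2\,\mathrm{polylog}\,d+d^2/\varepsilon)$ samples, we recover the whole unmixing matrix with Frobenius error $O(\sqrt\varepsilon)$. The difficulty is that outliers can erase the fourth cumulant, while certifying the sixth moments that would expose them takes $d^3$ samples. We filter the Gram matrix of fourth-order Hermite features instead. As an application, a parallelepiped can be learned from contaminated data to total variation error $O(\varepsilon)$ in polynomial time with the same sample size, whose term $d^2/\varepsilon$ is optimal.

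## I. Introduction

In independent component analysis (ICA), one observes independent copies of
$$x=b+As\in\mathbb R^d, \tag{1}$$
where $A$ is invertible and the coordinates of $s$, called *sources*, are independent and non-Gaussian. The task is to estimate $A^{-1}$ up to the order and signs of its rows. With uniform sources, $x$ is uniform on a parallelepiped, the case studied in [9], [15]. The sample size is well understood for clean data. Auddy and Yuan [3] attain the minimax error $\sqrt{d/n}$ per component in polynomial time once $n$ is of order $d^2$. They also show that, up to logarithmic factors, a broad class of efficient algorithms needs that many samples.

Less is known when an $\varepsilon$ fraction of the data is arbitrary. Lai, Rao and Vempala [13] tolerate a contamination level that decreases with $d$. Kothari and Steurer [12] tolerate a constant level and obtain a dimension-free error for each component. For parallelepipeds, Jia, Kothari and Vempala [11] start from that estimate and reach total variation error $O(\varepsilon)$. These methods use polynomially many samples. To our knowledge, it has remained open whether the exponent two of the clean problem survives constant contamination, even for independently drawn outliers. There are three obstacles.

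1. *Cancellation.* Let $\nu$ be the centered uniform law of variance one, whose fourth cumulant is $-6/5$. Let $\nu'$ be symmetric, with variance one and fourth cumulant $6(1-\varepsilon)/(5\varepsilon)$. Every rotation of $(1-\varepsilon)\nu^{\otimes d}+\varepsilon\nu'^{\otimes d}$ has the moments of $\mathcal N(0,I)$ up to degree five. Fourth moments then reveal neither the sources nor the outliers.

2. *Cost of higher moments.* The method of [12] protects fourth moments by certifying bounds on empirical moments of order at least six. For isotropic data, $\sup_{|u|=1}n^{-1}\sum_a\langle u,x_a\rangle^6\ge|x_1|^6/n\asymp d^3/n$. Such bounds therefore require $n\gtrsim d^3$.

3. *Single components.* If only one source is non-Gaussian, the mixture above hides a direction along which five moments are Gaussian. Finding such a direction efficiently is believed to take about $d^3$ samples [8]. An improvement should therefore use many sources at once.

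We exploit the fact that the cumulant tensor $T$ has squared norm of order $d$. Outliers that cancel most of $T$ must have large inner products with the clean points in the space of fourth-order Hermite features. That space has dimension of order $d^4$, yet the inner products already create a large eigenvalue in the Gram matrix of $\tilde O(d^2)$ samples. Removing such eigenvalues protects a constant fraction of the sources. We find these sources, estimate them jointly, and recurse on the orthogonal complement.

Several ingredients come from earlier work. Gram matrices were filtered for robust mean testing in [4], and our deletion rule is that of [1]. The rounding of tensors follows [14], [18], the whitening filter follows [6], and the local iteration is a robust form of FastICA [10]. The use of samples near the facets of a parallelepiped is due to [11].

Section II collects properties of the Hermite features. Section III gives the model and the preprocessing. Section IV states the main results and analyzes the filter. Section V completes the algorithm, and Section VI is a summary. The remaining proofs are in the Appendix.

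*Notations.* We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For a symmetric fourth-order tensor $\Theta$ on $\mathbb R^r$, $\|\Theta\|$ is its norm as an $r^2\times r^2$ matrix. It equals $\sup|\langle\Theta,\Xi\otimes\Xi\rangle|$ over symmetric matrices with $|\Xi|=1$. Contractions are written as $\Theta(u,u,\cdot,\cdot)$, and $\mathrm{Sym}$ averages over permutations of the modes. The positive constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on the parameters $\sigma,\kappa_0$ below. Running times are in the real-arithmetic model with eigendecompositions.

## II. The Hermite Tensor: A Feature with Bounded Covariance

Let $s\in\mathbb R^d$ have independent centered coordinates of variance one, with
$$\mathbb E\exp(|s_j|/\sigma)\le2,\qquad|\kappa_j|\ge\kappa_0>0,\quad\text{where }\kappa_j:=\mathbb Es_j^4-3. \tag{2}$$
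Then $|\kappa_j|\le\kappa_1$ for a constant $\kappa_1$. In this section the $s_j$ are also symmetric. For $y\in\mathbb R^r$, define
$$h(y)=yy^T-I,\qquad H(y)=y^{\otimes4}-6\,\mathrm{Sym}(y\otimes y\otimes I)+3\,\mathrm{Sym}(I\otimes I).$$
Direct expansion gives, for symmetric $\Xi$,
$$\langle H(y),\Xi\otimes\Xi\rangle=\langle h(y),\Xi\rangle^2-4\langle h(y),\Xi^2\rangle-2|\Xi|^2. \tag{3}$$
For tensors $t_j$ and a matrix $U$ with columns $u_j$, we also have
$$\Big|\sum_jt_j\otimes u_j\Big|\le\|U\|\Big(\sum_j|t_j|^2\Big)^{1/2}. \tag{4}$$

**Definition.** A matrix $B\in\mathbb R^{r\times d}$ is *$\gamma$-aligned* if $|B-O|\le\gamma$, where $r$ of the columns $o_j$ of $O$ form an orthonormal basis of $\mathbb R^r$ and the others vanish. We then put $T=\sum_j\kappa_jo_j^{\otimes4}$, so that $\kappa_0^2r\le|T|^2\le\kappa_1^2r$ and $\|T\|\le\kappa_1$.

**Theorem 1.** *Let $y=Bs$, where $B$ is $\gamma$-aligned and $\gamma\le1$. For $q\ge2$ and all $\Theta,\Xi$,*
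$$\|\langle\Theta,H(y)-\mathbb EH(y)\rangle\|_q\lesssim q^6|\Theta|,\qquad\|\langle\Xi,h(y)\rangle\|_q\lesssim q^3|\Xi|,$$
$$|\mathbb EH(y)-T|+|\mathbb Eh(y)|\lesssim\gamma.$$

In particular, the covariance of $H(y)$ has bounded operator norm. We use three published facts alongside this theorem.

**(F1)** (Rudelson [17].) Let $\xi_a\in\mathbb R^D$ be independent, $S=\sum_a\mathbb E\xi_a\xi_a^T$ and $m=\mathbb E\max_a|\xi_a|^2$. Then
$$\mathbb E\Big\|\sum_a\xi_a\xi_a^T-S\Big\|\lesssim\sqrt{\|S\|\,m\log(2D)}+m\log(2D).$$

**(F2)** (See [20].) For symmetric $r\times r$ matrices $M_i$ and independent standard normal $g_i$, one has $\mathbb E\|\sum_ig_iM_i\|\le\sqrt{2\log(2r)}\,\|\sum_iM_i^2\|^{1/2}$.

**(F3)** (Robust mean estimation [5], [7].) Take $N\ge C\log(1/\tau)$ independent samples from a law within total variation distance $\varepsilon\le c$ of a law with mean $\mu$ and covariance $\Sigma$. Given $\varepsilon$ and $\tau\le1/2$, a polynomial-time algorithm returns $\hat\mu$ such that, with probability at least $1-\tau$,
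$$|\hat\mu-\mu|^2\lesssim\frac{\operatorname{tr}\Sigma}{N}+\|\Sigma\|\Big(\varepsilon+\frac{\log(1/\tau)}{N}\Big).$$

## III. Contaminated Independent Component Analysis

We observe independent samples from a distribution $P$ with $\mathrm{TV}(P,Q)\le\varepsilon$. Here $Q$ is the law of (1), the sources satisfy (2), and the upper bound $\varepsilon$ is known. This includes Huber's model. Nothing else is assumed about $P$ or about the conditioning of $A$. Every subroutine receives a fresh batch of samples.

Replacing pairs of samples by $(x-x')/\sqrt2$ removes $b$ and makes the sources symmetric. It preserves $A$ and changes $\varepsilon,\sigma,\kappa_0$ by factors of at most two. When estimating $A^{-1}$, we may therefore assume that $b=0$ and that the sources are symmetric.

If $\mathrm{TV}(P,Q)\le\eta\le1/2$, normalizing $\min(P,Q)$ gives a probability measure $Q'$ with
$$P=(1-\eta)Q'+\eta R,\qquad(1-\eta)Q'\le Q, \tag{5}$$
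for some probability measure $R$. We call a sample *clean* if it comes from $Q'$, and write $\mathcal G$ and $\mathcal B$ for the clean and outlying indices. Given these sets and the outliers, the clean samples are independent with law $Q'$.

We have $Q'\le2Q$. The Cauchy–Schwarz inequality, applied to the measure $Q-(1-\eta)Q'$, gives $|\mathbb E_{Q'}f-\mathbb E_Qf|\le2\sqrt{\eta\operatorname{Var}_Qf}$. Thus Theorem 1 also holds under $Q'$, with $\gamma+\sqrt\eta$ in its last bound.

**Lemma 2 (Whitening).** *If $\varepsilon\le c$, one can compute $W_0$ from $O(d^2\log^6(2d)+d^2/\varepsilon)$ samples in polynomial time such that $W_0A$ is $C\sqrt\varepsilon$-aligned with probability at least $0.99$.*

## IV. Main Results of the Finite-Sample Analysis

### A. Unmixing Error

**Theorem 3.** *There are a constant $\varepsilon_0>0$ and a randomized polynomial-time algorithm with the following guarantee. In the model of Section III with $\varepsilon\le\varepsilon_0$, it uses*
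$$n=O\big(d^2\log^{15}(2d)+d^2/\varepsilon\big) \tag{6}$$
*samples. With probability at least $0.9$, its output $\hat W$ satisfies $|\hat WA-J|\lesssim\sqrt\varepsilon$ for some signed permutation matrix $J$.*

**Remark 1 (Sample Size).** At a constant contamination level, (6) is $\tilde O(d^2)$, the computational threshold identified for clean data in [3]. Taking $\varepsilon\asymp d^2/n$ gives a root-mean-square error of $\sqrt{d/n}$ per row, which is the clean minimax rate.

**Remark 2 (Scope).** The methods of [11], [12] also allow outliers chosen after the clean sample has been seen. Theorem 3 does not cover that adversary. The degree of its running time depends on $\sigma$ and $\kappa_0$, and we do not claim that $\sqrt\varepsilon$ is the best dependence on the contamination level.

The main step is the following filter. Its input is $y_1,\dots,y_n\in\mathbb R^r$ with $n=\lceil r^2\log^{14}r\rceil$. Let $\lambda_0=C_0nr$ for a sufficiently large constant $C_0$.

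1. Replace each $y_a$ with $|y_a|^2>2r$ by zero. Set $z_a=H(y_a)$, $K_{ab}=\langle z_a,z_b\rangle$ for $a\ne b$, and $K_{aa}=0$.
2. Start with $\mathcal I=\{1,\dots,n\}$. While $\|K[\mathcal I,\mathcal I]\|>2\lambda_0$, take a unit eigenvector $v$ for an eigenvalue of largest modulus, and delete one index, choosing $a$ with probability $v_a^2$.
3. Write $T_w=n^{-1}\sum_{a\in\mathcal I}w_az_a$. By convex programming, find $w\in[0,1]^{\mathcal I}$ and a symmetric tensor $L$ with
$$\sum_aw_a\ge\frac{3n}4,\qquad\|L\|\le\kappa_1,\qquad|L|\le\kappa_1\sqrt r,\qquad\|T_w-L\|\le\frac{\kappa_0}4. \tag{7}$$

**Theorem 4.** *There are constants $\eta,c_1>0$ and $r_0$ for which the following holds when $r\ge r_0$. Let $B$ be $\eta$-aligned, and let the $y_a$ be independent draws from a law within total variation distance $\eta/2$ of that of $Bs$. With probability at least $3/4$, the system (7) is feasible even with $\kappa_0/8$ in place of $\kappa_0/4$, and every solution of (7) has $|\langle L,o_j^{\otimes4}\rangle|\ge c_1$ for at least $c_1r$ indices $j$.*

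*Proof.* Implicit constants in this proof do not depend on $\eta$, and $o(1)$ refers to $r\to\infty$. Each of the eight events used below follows from a bound in expectation by Markov's inequality and is taken to have probability at least $0.99$.

Since $|y|^2-r=\langle h(y),I\rangle$, Theorem 1 gives $\mathbb P(|Bs|^2>2r)\lesssim1/r$. After Step 1 the contamination is thus at most $\eta$, and all samples satisfy $|z_a|\lesssim r^2$ and $|h(y_a)|\lesssim r$. Apply (5) and condition on $\mathcal G$, $\mathcal B$ and the outliers. We may assume $|\mathcal B|\lesssim\eta n$.

Put $\mu=\mathbb E_{Q'}H$ and $\bar z_a=z_a-\mu$, so that $|\mu-T|\lesssim\sqrt\eta$. For an index set $\mathcal S$, let $Z_{\mathcal S}$ and $\bar Z_{\mathcal S}$ be the matrices with rows $z_a$ and $\bar z_a$, $a\in\mathcal S$.

*Projected noise.* Let $\Pi$ be the projection onto a fixed subspace of dimension at most $n$. Expanding in an orthonormal basis and using Theorem 1 gives $\||\Pi\bar z_a|^2\|_{q/2}\lesssim nq^{12}$ for $a\in\mathcal G$. With $q=2\log n$, we obtain $\mathbb E\max_{a\in\mathcal G}|\Pi\bar z_a|^2\lesssim n\log^{12}n$. Two applications of (F1) yield
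$$\mathbb E\|\Pi\bar Z_{\mathcal G}^T\|^2\lesssim n\log^{13}r,\qquad\mathbb E\|\bar Z_{\mathcal G}\|^2\lesssim r^4\log r. \tag{8}$$

*The clean Gram matrix.* Let $\bar K$ be $\bar Z_{\mathcal G}\bar Z_{\mathcal G}^T$ with its diagonal set to zero. It equals four times the average of its restrictions to $\mathcal S\times(\mathcal G\setminus\mathcal S)$ over a uniformly random $\mathcal S\subset\mathcal G$. Condition on $\mathcal S$ and $\bar Z_{\mathcal S}$, and let $\Pi$ project onto the row space of $\bar Z_{\mathcal S}$. The first bound in (8) applies to the remaining rows, and the second to $\bar Z_{\mathcal S}$. Therefore
$$\mathbb E\|\bar K\|\lesssim r^2\sqrt n\log^7r\le nr.$$
Off the diagonal, $K_{ab}-\bar K_{ab}=f_a+f_b+|\mu|^2$, where $f=\bar Z_{\mathcal G}\mu$ and $\mathbb E|f|^2\lesssim nr$. Deleting a diagonal at most doubles the operator norm, so this difference has norm at most $4\sqrt n|f|+2n|\mu|^2$. For large $C_0$, we may thus assume $\|K[\mathcal G,\mathcal G]\|\le\lambda_0$.

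*Few deletions.* Let $\lambda$ be the eigenvalue used in an iteration of Step 2. The clean rows of the eigenvalue equation give
$$|\lambda||v_{\mathcal G}|\le\lambda_0|v_{\mathcal G}|+|\lambda||v_{\mathcal B}|.$$
Since $|\lambda|>2\lambda_0$, it follows that $|v_{\mathcal B}|^2\ge1/5$. Each deletion hits an outlier with probability at least $1/5$, so the expected number of deletions is at most $5|\mathcal B|$. Let $\mathcal G'=\mathcal G\cap\mathcal I$ and $\mathcal B'=\mathcal B\cap\mathcal I$ at termination. We may assume $|\mathcal G'|\ge(1-C\eta)n$.

*The surviving outliers.* We now pair a bound on projected noise with a bound enforced by the algorithm, a device used for nondecomposable penalties in [19]. Write
$$K[\mathcal B',\mathcal G']=(Z_{\mathcal B'}\mu)\mathbf 1^T+Z_{\mathcal B'}\Pi\bar Z_{\mathcal G'}^T, \tag{9}$$
where $\Pi$ projects onto the span of *all* the outlier features.

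On one hand, this span does not depend on the clean samples. By (8), we may assume $\|\Pi\bar Z_{\mathcal G}^T\|^2\lesssim n\log^{13}r$, and the same bound then holds for every subset of $\mathcal G$.

On the other hand, the stopping rule bounds the norm of the left side of (9) by $2\lambda_0$. It also gives
$$\|Z_{\mathcal B'}\|^2\le\max_a|z_a|^2+2\lambda_0\lesssim r^4.$$
Inserting these bounds into (9), we find
$$|Z_{\mathcal B'}\mu|\sqrt{|\mathcal G'|}\lesssim nr+r^2\sqrt{n\log^{13}r}\lesssim nr.$$
Moreover, $|Z_{\mathcal B'}(T-\mu)|\lesssim r^2\le r\sqrt n$. This proves the key inequality
$$\sum_{a\in\mathcal B'}\langle z_a,T\rangle^2\lesssim nr^2. \tag{10}$$

*Every solution retains the signal.* By (10) and the Cauchy–Schwarz inequality, the outliers contribute at most $C\sqrt\eta\,r$ in absolute value to $\langle T_w,T\rangle$. For the clean samples, $\langle\mu,T\rangle\ge|T|^2-C\sqrt r$, and we may assume $n^{-1}\sum_{\mathcal G}|\langle\bar z_a,T\rangle|\lesssim\sqrt r$. Their total weight is at least $2n/3$. Hence $\langle T_w,T\rangle\ge|T|^2/2$ for small $\eta$ and large $r$. The last constraint in (7) now gives
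$$\sum_j\kappa_j\langle L,o_j^{\otimes4}\rangle\ge\frac{|T|^2}4\ge\frac{\kappa_0^2r}4.$$
There are at most $r$ nonzero summands, each of modulus at most $\kappa_1^2$. The claim about $L$ follows.

*Feasibility.* Take $L=T$ and let $w$ be the indicator of $\mathcal G'$. Write $h_a=h(y_a)$ and $M(\Xi)=\mathbb E_{Q'}\langle h,\Xi\rangle^2\lesssim1$ for symmetric $\Xi$ with $|\Xi|=1$. By (F1), we may assume that, uniformly in $\Xi$,
$$n^{-1}\sum_{\mathcal G}\langle h_a,\Xi\rangle^2\le M(\Xi)+o(1). \tag{11}$$
For a lower bound, let $\psi(u)=\min(u^2,\eta^{-1/2})$. Bounded fourth moments give $\mathbb E_{Q'}\psi(\langle h,\Xi\rangle)\ge M(\Xi)-C\sqrt\eta$. By symmetrization and contraction, the expected uniform deviation of $n^{-1}\sum_{\mathcal G}\psi(\langle h_a,\Xi\rangle)$ from its mean is $O(\eta^{-1/4}r/\sqrt n)=o(1)$. Dropping $C\eta n$ terms costs $O(\sqrt\eta)$. Together with (11), this shows
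$$\sup_\Xi\Big|n^{-1}\sum_{\mathcal G'}\langle h_a,\Xi\rangle^2-M(\Xi)\Big|\lesssim\sqrt\eta+o(1).$$
We may also assume $|n^{-1}\sum_{\mathcal G}(h_a-\mathbb E_{Q'}h)|\lesssim r/\sqrt n$, and (11) gives $|n^{-1}\sum_{\mathcal G\setminus\mathcal G'}h_a|\lesssim\sqrt\eta$. Identity (3) therefore yields $\|T_w-\mu\|\lesssim\sqrt\eta+o(1)$. Since $\|\mu-T\|\le|\mu-T|\lesssim\sqrt\eta$, choosing $\eta$ small and then $r_0$ large completes the proof. $\square$

### B. Recovery of Parallelepipeds

Let $U_{\mathcal K}$ denote the uniform law on a set $\mathcal K$. A small Frobenius error does not imply a small total variation distance between parallelepipeds, because that distance is governed by the *sum* of the errors of the facets [11]. A further refinement, given in the Appendix, controls this sum with the same order of sample size.

**Theorem 5.** *Suppose that $\mathrm{TV}(P,U_{\mathcal K})\le\varepsilon\le c$ for a full-dimensional parallelepiped $\mathcal K\subset\mathbb R^d$. Given $\varepsilon$ and independent samples from $P$, as many as in (6), a polynomial-time algorithm returns a parallelepiped $\hat{\mathcal K}$ with $\mathrm{TV}(U_{\hat{\mathcal K}},U_{\mathcal K})\lesssim\varepsilon$, with probability at least $0.8$.*

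**Theorem 6.** *For $d\ge C$ and $\varepsilon\le c$, any estimator that learns every parallelepiped from clean samples to total variation error $\varepsilon$, with probability at least $2/3$, needs $n\gtrsim d^2/\varepsilon$.*

**Remark 3 (Optimality).** Theorem 5 has the optimal order of sample size for $\varepsilon\le\log^{-15}(2d)$, and is within logarithmic factors of it otherwise. The order of its error is also optimal, since two parallelepipeds at distance $\varepsilon$ can produce the same $P$.

## V. Computation

We first turn the tensor of Theorem 4 into individual directions.

**Lemma 7.** *Fix a sufficiently small constant $\gamma$. Let $B\in\mathbb R^{r\times d}$ be $\gamma$-aligned, and let the sampling law be within total variation distance $\gamma^2$ of that of $Bs$. From $O(r^2\log^{14}(2r)\log(2d))$ samples, in polynomial time and with probability at least $1-1/(100d)$, one obtains at least $cr$ unit vectors, each within $C\gamma$ of $\pm o_j$ for a different $j$. Here $c$ and $C$ do not depend on $\gamma$.*

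*Proof.* We first produce a list of unit vectors such that, for at least $cr$ indices $j$, some listed $u$ has $|\langle u,o_j\rangle|\ge c_2$. For $r<r_0$, the coordinate vectors suffice. Otherwise, let $L$ satisfy the conclusion of Theorem 4.

View $L$ as an $r\times r^3$ matrix. Let $\Pi$ project onto the orthogonal complement of the left singular vectors with singular value above $C_1$. There are at most $\kappa_1^2r/C_1^2$ such vectors. For large $C_1$, at least $c_1r/2$ of the indices supplied by Theorem 4 therefore satisfy $|o_j-\Pi o_j|\le c_1/(4\kappa_1)$. For these indices, $N_j=\Pi L(o_j,o_j,\cdot,\cdot)\Pi$ obeys
$$|N_j|\le\kappa_1,\qquad|o_j^TN_jo_j|\ge c_1/2.$$

Draw an $r\times r$ standard Gaussian matrix $\Gamma$ and list an orthonormal eigenbasis of $M(\Gamma)=\Pi L(\Gamma,\cdot,\cdot)\Pi$. The slices $L_{ab}$ of $L$ satisfy $\sum_{a,b}(\Pi L_{ab}\Pi)^2\preceq\Pi(\sum_{a,b}L_{ab}^2)\Pi\preceq C_1^2I$. By (F2), $\mathbb E\|M(\Gamma)\|\lesssim\sqrt{\log r}$.

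Decompose $\Gamma=g\,o_jo_j^T+\Gamma'$, where $g$ is standard normal and independent of $\Gamma'$. Jensen's inequality gives the same bound for $\mathbb E\|M(\Gamma')\|$. With probability at least $r^{-C}$, the variable $g$ is so large that
$$\|M(\Gamma)/g-N_j\|\le c_1/8.$$
On this event, $M(\Gamma)/g$ has at most $(8\kappa_1/c_1)^2$ eigenvalues of modulus above $c_1/4$, all of them $O(1)$. Its quadratic form at $o_j$ has modulus at least $3c_1/8$. One of the corresponding eigenvectors thus has correlation at least $c_2$ with $o_j$. Polynomially many draws of $\Gamma$, repeated for $O(\log(2d))$ independent runs of the filter, give the list with the required confidence.

Next, for a unit vector $u$, put
$$N(u)=T(u,u,\cdot,\cdot)=\sum_j\kappa_j\langle u,o_j\rangle^2o_jo_j^T.$$
By Theorem 1, the feature $H(y)(u,u,\cdot,\cdot)$ has bounded covariance in dimension $r^2$, and its mean is within $C\gamma$ of $N(u)$. By (F3) and a union bound, $O((r^2+\log(2d))/\gamma^2)$ samples give symmetric estimates with $|\hat N(u)-N(u)|\lesssim\gamma$ for all listed $u$.

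If $|\langle u,o_j\rangle|\ge c_2$, then $o_j$ is an eigenvector of $N(u)$ whose eigenvalue has modulus at least $\kappa_0c_2^2$. It is therefore within $C\gamma$ of the span of the eigenvectors of $\hat N(u)$ with eigenvalues of modulus at least $\kappa_0c_2^2/2$. This span has dimension $O(1)$, because $|\hat N(u)|\lesssim1$. Replace $u$ by a $\gamma$-net of the unit sphere of the span.

Finally, estimate $N(v)$ for all net points $v$ from a fresh batch, and put $\hat\lambda=v^T\hat N(v)v$. Accept $v$ if
$$|\hat\lambda|\ge\kappa_0/2\quad\text{and}\quad|\hat N(v)-\hat\lambda vv^T|\le C_2\gamma.$$
For large $C_2$, the net points just shown to be close to some $o_j$ are accepted. Conversely, $N(v)$ is diagonal in the basis $(o_j)$. An accepted $v$ thus has $1-\sum_j\langle v,o_j\rangle^4\lesssim\gamma^2$, and so lies within $C\gamma$ of some $\pm o_j$. Return a maximal family of accepted vectors whose pairwise inner products have modulus at most $1/2$. $\square$

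The separate errors in Lemma 7 could add up to a large error in the span of the vectors. The next lemma removes this accumulation.

**Lemma 8.** *There is a constant $\rho>0$ with the following property. Let $B\in\mathbb R^{d\times d}$ be $C\sqrt{\varepsilon'}$-aligned, and let the sampling law be within total variation distance $\varepsilon'\le c$ of that of $Bs$. Suppose that we are given unit vectors with $|v_j^0-o_j|\le\rho$ for $j\in\mathcal F$. From $O((d^2+\log(1/\tau))(\log(2d)+1/\varepsilon'))$ samples, one can compute in polynomial time unit vectors with $\sum_{j\in\mathcal F}|v_j-o_j|^2\lesssim\varepsilon'$, with probability at least $1-\tau$.*

*Proof.* Let $V$ have the current vectors as columns. Put $\delta_j=|v_j-o_j|\le3\rho$ and $D=\sum_j\delta_j^2$, so that $\|V\|^2\le2+2D$. Consider the joint feature
$$\Phi(y)=\big(H(y)(v_j,v_j,v_j,\cdot)\big)_{j\in\mathcal F}.$$
By (4), it is the image of $H(y)$ under a linear map of norm at most $\|V\|$. Each block is the image under a map of norm at most one. Hence its covariance has norm $O(1+D)$ and trace $O(d^2)$. Theorem 1 and (F3) give estimates $\hat g_j=T(v_j,v_j,v_j,\cdot)+e_j$ from $N$ samples such that, with probability at least $1-\tau'$,
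$$\sum_j|e_j|^2\lesssim\frac{d^2}N+(1+D)\Big(\varepsilon'+\frac{\log(1/\tau')}N\Big). \tag{12}$$

The vector $T(v_j,v_j,v_j,\cdot)=\sum_l\kappa_l\langle v_j,o_l\rangle^3o_l$ has an $o_j$-coordinate of modulus at least $\kappa_0/2$, and its remaining part has norm $O(\delta_j^3)$. Replace $v_j$ by $\pm\hat g_j/|\hat g_j|$ if one of these lies within $2\rho$ of $v_j^0$, and by $v_j^0$ otherwise.

The new error $\delta_j'$ is always at most $3\rho$, and the correctly signed vector is chosen whenever it is within $\rho$ of $o_j$. Thus $\delta_j'\lesssim\delta_j^3+|e_j|$ in every case, and the new total error satisfies
$$D'\lesssim\rho^4D+\sum_j|e_j|^2.$$
Fix $\rho$ small. By (12), a bound $D\le D_i$ with $D_i\ge C_3\varepsilon'$ is halved, with probability at least $1-\tau_i$, by a batch of size
$$N_i=\frac{C\,(d^2+\log(1/\tau_i))}{\min(1,D_i)}. \tag{13}$$
Take $D_i=2^{-i}d$, stop at the first $I$ with $D_I\le C_3\varepsilon'$, and let $\tau_i=2^{i-I}\tau$. There are $O(\log(2d))$ rounds with $D_i>1$, and the other batch sizes have a geometrically convergent sum. This gives the stated sample size. $\square$

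*Proof of Theorem 3.* Whiten by Lemma 2, so that $B=W_0A$ satisfies $|B-O|\lesssim\sqrt\varepsilon$ with $O$ orthogonal. Choose a constant $\gamma$ small relative to $\rho$, then a constant $\varepsilon_1$ small relative to $\gamma^2$, and put $\varepsilon_0=\varepsilon_1/2$. Changing signs of sources when needed, we maintain a set $\mathcal F$, initially empty, and vectors with $|V_{\mathcal F}-O_{\mathcal F}|\lesssim\sqrt{\varepsilon_1}$.

Let $r=d-|\mathcal F|$, and let the columns of $U\in\mathbb R^{d\times r}$ be an orthonormal basis for the complement of the span of $V_{\mathcal F}$. Then $|U^TO_{\mathcal F}|\lesssim\sqrt{\varepsilon_1}$ and
$$(U^TO_{\mathcal F^c})(U^TO_{\mathcal F^c})^T=I-U^TO_{\mathcal F}O_{\mathcal F}^TU.$$
Thus $U^TO_{\mathcal F^c}$ is within $O(\varepsilon_1)$ of an orthogonal matrix in Frobenius norm. It follows that $U^TB$ is $\gamma$-aligned, and that $|o_j-UU^To_j|\lesssim\sqrt{\varepsilon_1}$ for $j\notin\mathcal F$.

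Apply Lemma 7 to the samples $U^TW_0x$ and multiply its outputs by $U$. This locates at least $cr$ new sources, each to within $\rho$. Add them to $\mathcal F$ and apply Lemma 8 to all of $\mathcal F$, with $\varepsilon'=\varepsilon_1$ and $\tau=1/(100d)$. The invariant is restored with the same constant.

The dimension $r$ decreases geometrically. All sources are found after $O(\log(2d))$ stages, using $O(d^2\log^{15}(2d))$ samples. A last application of Lemma 8 with $\varepsilon'=2\varepsilon$ and $\tau=0.01$ gives $|V-O|\lesssim\sqrt\varepsilon$. For $\hat W=V^TW_0$, up to the order and signs of its rows,
$$|\hat WA-I|\le|V-O|\,\|B\|+|B-O|\lesssim\sqrt\varepsilon.$$
The failure probabilities sum to less than $0.1$. $\square$

## VI. Summary

Outliers can hide individual sources from the fourth cumulant. Hiding most of them, however, creates a large eigenvalue in a Gram matrix of nearly quadratic size. Filtering that matrix and recursing gives robust ICA with $\tilde O(d^2)$ samples, and learns parallelepipeds with optimal error at an essentially optimal sample size.

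In (9), we used the independence of the outliers from the clean samples to project the noise onto a small subspace. Whether $\tilde O(d^2)$ samples also suffice against an adversary who sees the clean data remains open.

## Appendix A. Further Technical Details

### A.1 Proof of Theorem 1

We prove a crude form of the polynomial moment bounds of [2]. Let $A_{i,m}$ be the Appell polynomials of $s_i$, defined by $A_{i,0}=1$, $A_{i,m}'=mA_{i,m-1}$, and $\mathbb EA_{i,m}(s_i)=0$ for $m\ge1$. By (2), $\|A_{i,m}(s_i)\|_q\lesssim q^m$ for $m\le4$. A polynomial $p$ of degree $k\le4$ expands as
$$p=\sum_\alpha c_\alpha\prod_iA_{i,\alpha_i}(s_i),\qquad c_\alpha=\mathbb E\,\partial^\alpha p/\alpha!.$$

We claim that $\|p\|_q\lesssim q^{3k/2}(\sum_\alpha c_\alpha^2)^{1/2}$. Group the nonconstant terms by their last variable. This gives martingale differences $D_i=\sum_{m\ge1}A_{i,m}(s_i)\,p_{i,m}(s_1,\dots,s_{i-1})$ with $\deg p_{i,m}\le k-m$. By independence and induction on $k$, $\|D_i\|_q$ is at most $Cq^{(3k-1)/2}$ times the norm of the coefficients in its group. Rio's martingale inequality $\|\sum_iD_i\|_q^2\le(q-1)\sum_i\|D_i\|_q^2$ [16] proves the claim.

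Take $p(s)=\langle\Theta,H(Bs)\rangle$, where we may assume that $\Theta$ is symmetric. Put $E=BB^T-I$, so that $|E|\lesssim\gamma$ and $\|B\|\le2$. The odd derivatives of $p$ have mean zero by symmetry. Also $\mathbb E\nabla^2p=12B^T\Theta(E,\cdot,\cdot)B$ and $|\nabla^4p|\le24\|B\|^4|\Theta|$. The claim, applied to $p-\mathbb Ep$, gives the first bound. The bounds on $h$ follow in the same way from $\mathbb Eh=E$.

Finally, if $b_j$ are the columns of $B$,
$$\mathbb EH(Bs)=\sum_j\kappa_jb_j^{\otimes4}+3\,\mathrm{Sym}(E\otimes E).$$
Telescope $b_j^{\otimes4}-o_j^{\otimes4}$ into four terms, each containing one factor $b_j-o_j$. By (4), each of the four sums over $j$ has norm $O(\gamma)$. $\square$

### A.2 Proof of Lemma 2

We first whiten to constant accuracy. Start with weights $w_a=1$, and let $\Sigma_w$ be the weighted average of $x_ax_a^T$. Among the functions
$$q(x)=\langle h(\Sigma_w^{-1/2}x),\Xi\rangle,\qquad|\Xi|=1,$$
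all of which have weighted mean zero, find one with the largest weighted mean square $\lambda$. Stop if $\lambda\le C_4$. Otherwise multiply $w_a$ by $1-q(x_a)^2/\max_{b:w_b>0}q(x_b)^2$ and repeat. Each iteration sets a weight to zero. The weights are invariant under invertible linear maps of the data, so we may analyze them with $A=I$.

Use (5) with a small constant $\eta\ge\varepsilon$, and take $n=Cd^2\log^6(2d)$. For clean samples, $\mathbb E\max_a|h(x_a)|^2\lesssim d^2\log^4n$. By Theorem 1, (F1) and Markov's inequality, with probability at least $0.995$,
$$|\mathcal B|\lesssim\eta n,\qquad\sup_{|\Xi|=1}\frac1n\sum_{\mathcal G}\langle h(x_a),\Xi\rangle^2\lesssim1,\qquad\Big|\frac1n\sum_{\mathcal G}h(x_a)\Big|\lesssim\sqrt\eta.$$

Suppose inductively that the clean weight removed so far is at most the outlier weight removed. By Cauchy–Schwarz, the weighted second moment $\Sigma_{\mathcal G}$ of the clean points satisfies $|\Sigma_{\mathcal G}-I|\lesssim\sqrt\eta$. Hence $\Sigma_w\succeq I/2$, and every $q$ as above has weighted variance $O(1)$ on the clean points.

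The outliers carry an $O(\eta)$ share of the weight, and $q$ has mean zero overall. Thus the squared clean mean of $q$ is $O(\eta\lambda)$. The clean points contribute $O(1+\eta\lambda)\le\lambda/2$ to $\lambda$ whenever $\lambda>C_4$, which maintains the induction.

At termination, the bound on the clean means says that $|\Sigma_w^{-1/2}\Sigma_{\mathcal G}\Sigma_w^{-1/2}-I|\lesssim\sqrt\eta$. In the original coordinates, $B=\Sigma_w^{-1/2}A$ therefore satisfies $|B^TB-I|\le1/2$, and is $1/2$-aligned with its polar factor.

Now apply (F3) to $h(\Sigma_w^{-1/2}x)$ with $O(d^2/\varepsilon)$ fresh samples. This gives a symmetric $\hat\Sigma$ with $|\hat\Sigma-BB^T|\lesssim\sqrt\varepsilon$. Set $W_0=\hat\Sigma^{-1/2}\Sigma_w^{-1/2}$ and compare $W_0A$ with its polar factor. $\square$

### A.3 Proof of Theorem 5

Write a sample from $U_{\mathcal K}$ as an affine image of $u$, uniform on $[0,1]^d$. Expectations below refer to this law. Affine functions of $u$ satisfy $\|f\|_4\lesssim\|f\|_2$.

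*Coordinates.* Fix a small constant $\gamma$. Apply Theorem 3 at a sufficiently small constant accuracy, and then (F3) to estimate the center. After permuting and reflecting the $u_j$, this gives computable affine coordinates
$$x=\tfrac12\mathbf 1+B(u-\tfrac12\mathbf 1)+m,\qquad|B-I|+|m|\le\gamma.$$
Let $\phi_j\in\mathbb R^d$ have entries $1$ and $\sqrt{12}(x_l-1/2)$, $l\ne j$, and let $e_0$ be the coordinate vector of the constant entry. Then $\|\mathbb E\phi_j\phi_j^T-I\|\lesssim\gamma$. The coefficient of $u_j$ in $\langle v,\phi_j\rangle$ is $O(\gamma|v|)$.

Inverting $B$ gives $a_ju_j=x_j+\langle\theta_j^*,\phi_j\rangle$, where $a_j=1/(B^{-1})_{jj}=1+O(\gamma)$ and $|\theta_j^*|\le R_0:=C\gamma$. We maintain estimates with $|\theta_j|\le R_0$, initially zero. Put
$$z_j=x_j+\langle\theta_j,\phi_j\rangle=a_ju_j+\zeta_j,\qquad\delta_j=|\theta_j-\theta_j^*|\le2R_0.$$
Moving the $u_j$-term out of $\zeta_j$, we can also write $z_j=a_j'u_j+\xi_j$. Here $a_j'=1+O(\gamma)$, the variable $\xi_j$ is independent of $u_j$, and $\|\xi_j-\zeta_j\|_2\lesssim\gamma\delta_j$. In particular, $\|\xi_j\|_2=(1+O(\gamma))\delta_j$.

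Let $F$ be a product of at most four affine functions of unit $L^2$ norm. For $j\ne l$ and integrable $g,g'\ge0$,
$$\mathbb E|F|g(z_j)\lesssim\int g,\qquad\mathbb E|F|g(z_j)g'(z_l)\lesssim\int g\int g'. \tag{14}$$
Indeed, given the coordinates other than $u_j,u_l$, the pair $(z_j,z_l)$ has density at most two. Each factor of $F$ differs by $O(1)$ from a function of those other coordinates, so Hölder's inequality gives the second bound. The first is proved in the same way.

Suppose that $\sum_j\delta_j\le\Delta$ for a known $\Delta\le dR_0$. We halve this bound using two batches.

*Choosing a scale for each facet.* Let $\mathcal T$ consist of the numbers $2^k\Delta/d$, $k\ge0$, that do not exceed $\min(R_0,\Delta)$. Define
$$\chi_t(z)=\operatorname{sgn}(z)\,1\{t<|z|\le2t\},\qquad m_{j,t}=\mathbb E\chi_t(z_j)/t.$$
For $|w|\le2R_0$, the density of $z_j$ at $w$ is $\mathbb P(\xi_j\le w)+O(\gamma)$. Hence
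$$m_{j,t}=\frac1t\int_t^{2t}\mathbb P(|\xi_j|\le w)\,dw+O(\gamma).$$
The Paley–Zygmund and Chebyshev inequalities give constants $c_0,C_5$ such that, for small $\gamma$,
$$m_{j,t}\le1-3c_0\ \text{ if }t\le\delta_j/4,\qquad m_{j,t}\ge1-c_0\ \text{ if }t\ge C_5\delta_j. \tag{15}$$

We claim that the vector $(\chi_t(z_j)/\sqrt t)_{j,t}$ has covariance of norm $O(1+\Delta)$. For coefficients $v_j=(v_{j,t})_t$, write
$$\sum_tv_{j,t}\frac{\chi_t(z_j)}{\sqrt t}=\sum_{t>\delta_j}v_{j,t}\frac{\chi_t(a_ju_j)}{\sqrt t}+R_j.$$
The sums on the right are independent across $j$. The bands for different $t$ are disjoint, so these sums and $R_j$ have second moments $O(|v_j|^2)$.

If $\delta_j=0$, then $R_j=0$. Otherwise, note that $\chi_t(z_j)\ne\chi_t(a_ju_j)$ forces $|z_j-w|\le|\zeta_j|$ for some $w\in\{\pm t,\pm2t\}$, and
$$1\{|z_j-w|\le|\zeta_j|\}\le\frac{\delta_j^2+\zeta_j^2}{\delta_j^2+(z_j-w)^2}.$$
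Thus $|R_j|\le(1+\zeta_j^2/\delta_j^2)\,g_j(z_j)$ for a function $g_j\ge0$ with
$$\int g_j\lesssim\sum_{t\le\delta_j}|v_{j,t}|\sqrt t+\sum_{t>\delta_j}|v_{j,t}|\frac{\delta_j}{\sqrt t}\lesssim|v_j|\sqrt{\delta_j}.$$
By (14), $\mathbb E|R_jR_l|\lesssim|v_j||v_l|\sqrt{\delta_j\delta_l}$ for $j\ne l$. Summing and applying Cauchy–Schwarz proves the claim. The trace of the covariance is $O(d|\mathcal T|)=O(d^2)$.

Estimate the mean of this vector by (F3), and put $E_j=\sum_tt(\hat m_{j,t}-m_{j,t})^2$. Let $\hat t_j$ be the largest $t\in\mathcal T$ with $\hat m_{j,t}\le1-2c_0$, or $\Delta/d$ if there is none. By (15),
$$\hat t_j\le\Delta/d+C_5\delta_j+E_j/c_0^2,\qquad\delta_j\le8\max(\hat t_j,\,E_j/c_0^2). \tag{16}$$
For the second inequality, if $\delta_j>8\hat t_j$, use the grid point in $(\delta_j/8,\delta_j/4]$.

*Updating the facets.* Let $t_j=M\hat t_j$ for a large constant $M$, with $\gamma$ small enough that $MR_0\le1/4$. By (14), the vector $(\phi_j1\{|z_j|\le t_j\}/\sqrt{t_j})_j$ has covariance of norm $O(1+\sum_jt_j)$ and trace $O(d^2)$. Estimate its mean by (F3). This gives estimates $\hat G_j$ of $G_j=\mathbb E\phi_j1\{|z_j|\le t_j\}$. Put $E_j'=|\hat G_j-G_j|^2/t_j$.

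Given the coordinates other than $u_j$, the probability that $|z_j|\le t_j$ equals $(t_j-\xi_j)/a_j'$ when $|\xi_j|\le t_j$. Otherwise it differs from this value by $O(|\xi_j|)$. The difference has $L^2$ norm $O(\min(\delta_j,\delta_j^2/t_j))$. Testing against $\langle v,\phi_j\rangle$ for unit vectors $v$, we obtain
$$|G_j-t_je_0+(\theta_j-\theta_j^*)|\lesssim\gamma(t_j+\delta_j)+\min(\delta_j,\delta_j^2/t_j).$$
Replace $\theta_j$ by the projection of $\theta_j+\hat G_j-t_je_0$ onto the ball of radius $R_0$. By (16), the new error satisfies
$$\delta_j'\lesssim\gamma(t_j+\delta_j)+\delta_j/M+E_j+\sqrt{t_jE_j'}.$$

Fix a small constant $\beta$. Suppose that $\varepsilon$ is small and $\Delta\ge C_6\varepsilon$, and use batches of size (13) with $\Delta$ in place of $D_i$. Then (F3) gives $\sum_jE_j\le\beta\Delta$. Consequently $\sum_jt_j\lesssim M\Delta$ by (16), and (F3) also gives $\sum_jE_j'\le\beta\Delta$. Hence
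$$\sum_j\delta_j'\lesssim\big(\gamma M+1/M+\beta+\sqrt{M\beta}\big)\Delta.$$
Choosing $M$ first, and then $\beta$ and $\gamma$, makes this sum at most $\Delta/2$. Start from $\Delta=dR_0$ and sum the batch sizes as in Lemma 8. We reach $\sum_j\delta_j\lesssim\varepsilon$ with $O(d^2\log(2d)+d^2/\varepsilon)$ samples and probability at least $0.99$.

*The output.* Repeat the procedure with $\mathbf 1-x$ in place of $x$. This gives affine functions $\tilde z_j$ approximating $a_j(1-u_j)$. Let $\hat a_j$ be the value of $z_j+\tilde z_j$ at $x=\frac12\mathbf 1$, so that $\sum_j|\hat a_j-a_j|\lesssim\varepsilon$. Then $\hat u_j=z_j/\hat a_j$ satisfies $\sum_j\|\hat u_j-u_j\|_2\lesssim\varepsilon$. Output $\hat{\mathcal K}=\{\hat u\in[0,1]^d\}$.

Conditioning on the coordinates other than $u_j$ gives $\mathbb P(\hat u_j\notin[0,1])\lesssim\|\hat u_j-u_j\|_2$. Thus $U_{\mathcal K}(\hat{\mathcal K}^c)\lesssim\varepsilon$. The linear part of $u\mapsto\hat u$ differs from $I$ by a matrix whose row norms sum to $O(\varepsilon)$, and whose nuclear norm is therefore $O(\varepsilon)$. Its determinant gives $\operatorname{vol}\mathcal K/\operatorname{vol}\hat{\mathcal K}\ge1-C\varepsilon$. Finally,
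$$\mathrm{TV}(U_{\mathcal K},U_{\hat{\mathcal K}})=1-\frac{\operatorname{vol}(\mathcal K\cap\hat{\mathcal K})}{\max(\operatorname{vol}\mathcal K,\operatorname{vol}\hat{\mathcal K})}\lesssim\varepsilon.\qquad\square$$

### A.4 Proof of Theorem 6

Let $k=\lfloor d/2\rfloor$. The Gilbert–Varshamov bound gives $\exp(ck^2)$ matrices $\Omega\in\{\pm1\}^{k\times k}$ that differ pairwise in at least $k^2/4$ entries. Let $u,u'$ be the first two blocks of $k$ coordinates. Define $\mathcal K_\Omega$ as the image of the unit cube under the shear $u\mapsto u+\delta\,\Omega(u'-\frac12\mathbf 1)/\sqrt k$. All these bodies have volume one.

For two of the matrices, put $\xi=\delta(\Omega-\Omega')(u'-\frac12\mathbf 1)/\sqrt k$ and $Z=\sum_j|\xi_j|$. A row with $k_j$ differences has $\mathbb E|\xi_j|\gtrsim\delta\sqrt{k_j/k}\ge\delta k_j/k$. Hence $\mathbb EZ\gtrsim k\delta$, while $\mathbb EZ^2\lesssim(k\delta)^2$. When $k\delta$ is small,
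$$\mathrm{TV}(U_{\mathcal K_\Omega},U_{\mathcal K_{\Omega'}})=1-\mathbb E\prod_j(1-|\xi_j|)_+\ge\mathbb EZ-\tfrac12\mathbb EZ^2\gtrsim k\delta.$$

Let $R$ be the product law whose first $k$ coordinates have density $\exp(-\operatorname{dist}(t,[0,1])/\delta)/(1+2\delta)$ and whose other coordinates are uniform on $[0,1]$. For every real $t$, we have $\mathbb E\operatorname{dist}(u_j+t,[0,1])\le t^2$. It follows that $\mathrm{KL}(U_{\mathcal K_\Omega}\|R)\lesssim k\delta$.

Choose $\delta=C\varepsilon/k$, so that the pairwise distances exceed $2\varepsilon$. The mutual information between a uniformly chosen $\Omega$ and $n$ samples is $O(n\varepsilon)$. Fano's inequality gives $n\varepsilon\gtrsim k^2$. $\square$

## References

[1] J. Acharya, A. Jain, G. Kamath, A. T. Suresh, and H. Zhang, "Robust estimation for random graphs," *COLT*, 2022.

[2] R. Adamczak and P. Wolff, "Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order," *Probab. Theory Related Fields*, 2015.

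[3] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156.

[4] C. Canonne, S. B. Hopkins, J. Li, A. Liu, and S. Narayanan, "The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination," *FOCS*, 2023.

[5] J. Depersin and G. Lecué, "Robust sub-Gaussian estimation of a mean vector in nearly linear time," *Ann. Statist.*, 2022.

[6] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," *FOCS*, 2016.

[7] I. Diakonikolas, D. M. Kane, and A. Pensia, "Outlier robust mean estimation with subgaussian rates via stability," *NeurIPS*, 2020.

[8] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," *Ann. Statist.*, 2024.

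[9] A. Frieze, M. Jerrum, and R. Kannan, "Learning linear transformations," *FOCS*, 1996.

[10] A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Computation*, 1997.

[11] H. Jia, P. K. Kothari, and S. S. Vempala, "Beyond moments: Robustly learning affine transformations with asymptotically optimal error," *FOCS*, 2023; arXiv:2302.12289.

[12] P. K. Kothari and D. Steurer, "Outlier-robust moment-estimation via sum-of-squares," arXiv:1711.11581.

[13] K. A. Lai, A. B. Rao, and S. Vempala, "Agnostic estimation of mean and covariance," *FOCS*, 2016.

[14] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," *FOCS*, 2016.

[15] P. Q. Nguyen and O. Regev, "Learning a parallelepiped: Cryptanalysis of GGH and NTRU signatures," *J. Cryptology*, 2009.

[16] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, 2009.

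[17] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, 1999.

[18] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," *COLT*, 2017; arXiv:1706.08672.

[19] Y. She, Z. Hu, and Y. Sun, "Range penalization: Theoretical insights with applications in federated learning," arXiv:2606.10916.

[20] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.
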